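# Stochastic Dynamic Cutting Plane without constraint qualification: convergence and Ackermannian complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The StoDCuP method of Guigues and Monteiro solves multistage stochastic convex programs using only linear subproblems. Unlike Stochastic Dual Dynamic Programming, it is therefore well defined under relatively complete recourse alone, even when the cost-to-go functions have no subgradient at the trial points. We determine how it behaves in this setting. It converges almost surely when the state sets are polytopes, and no other compact convex state set guarantees convergence. However, on an explicit two-stage problem with $n$ variables per stage, the number of iterations needed to reach accuracy $1/4$ grows faster than every primitive recursive function of $n$. We complement this with an upper bound that is primitive recursive for each fixed $n$, under a growth condition on the cuts that the example satisfies.

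## 1. Introduction

Multistage stochastic convex programs are often solved by approximating their cost-to-go functions from below with affine cuts, as in Stochastic Dual Dynamic Programming (SDDP) [15]. For nonlinear problems, the analysis of these methods rests on a uniform bound on the slopes of the cuts, a requirement that goes back to Kelley [9] and Geoffrion [5]. The convergence proofs of SDDP in [6, 7] obtain the bound by assuming that each stage is feasible for every incoming state in a *neighborhood* of the state set. The complexity bounds of Lan [11], Zhang and Sun [16], and Leclère [12] depend on Lipschitz constants or exact penalty parameters. Like the lower bounds in [14, 16], they are exponential in the dimension.

SDDP needs some such assumption in order to be defined. For example, the problem $\min\{-y: y^2\le x\}$ is feasible for all $x\in[0,1]$, but its value $-\sqrt x$ has no subgradient at $0$.

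The Stochastic Dynamic Cutting Plane method (StoDCuP) of Guigues and Monteiro [8] also linearizes the cost and constraint functions. Its subproblems are linear programs, so cuts exist whenever these programs are feasible. The analysis in [8] nevertheless keeps the neighborhood assumption. We ask whether StoDCuP converges without it, and how long it can take. The answers are the following.

- **It converges.** Relatively complete recourse suffices for exact and inexact StoDCuP (Theorem 2.2). This property characterizes polytopes among compact convex state sets (Theorem 2.3).
- **In fixed dimension, the number of iterations has a primitive recursive bound**, provided the size of the cuts grows at most at an elementary rate (Theorem 3.2).
- **As a function of the dimension, it has no such bound.** Let $\mathrm{Ack}_1(r)=2r$, and let $\mathrm{Ack}_{i+1}(r)$ be the result of applying $\mathrm{Ack}_i$ to $1$ a total of $r$ times. Our main result, Theorem 4.4, gives a deterministic two-stage problem on which every run needs more than $\mathrm{Ack}_{n-2}(n)$ iterations to reach accuracy $1/4$. For $n=5$ this number is $2^{65536}$. The costs are linear, and the constraint functions are $\sqrt2$-Lipschitz and given by a short formula.

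To our knowledge, this is the first lower bound for a Benders-type method that is not primitive recursive.

Several of our tools are borrowed. The convergence proof combines Dini's theorem with a theorem of Gale, Klee, and Rockafellar [4]; uniform convergence of SDDP models is also studied in [1]. The telescoping estimate in Section 3 follows [12], where it is adapted from [2]. The bounds for Dickson's lemma are due to McAloon [13] and Figueira, Figueira, Schmitz, and Schnoebelen [3]. Nested counters that are reset to growing values are the standard source of Ackermannian running times [3, Section 6]. The work in Section 4 consists in forcing StoDCuP to operate such counters.

Section 2 treats convergence, Section 3 the upper bound, and Section 4 the lower bound. We use the following notation.

- A *linearization* of a convex function $f$ at $z$ is a function $f(z)+\langle s,\cdot-z\rangle$ with $s\in\partial f(z)$.
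- $a^+=\max(a,0)$, and $\mathbf e$ is the vector of ones.

## 2. StoDCuP under relatively complete recourse

### 2.1. Problem formulation and assumptions

The noise is interstage independent. At stage $t=1,\dots,T$ it has realizations $j=1,\dots,M_t$ with probabilities $p_{tj}>0$, and $M_1=1$. With $\mathcal X_0=\{x_0\}$ and $\mathcal Q_{T+1}\equiv0$, the dynamic programming equations are

$$
\mathcal Q_t(x)=\sum_{j}p_{tj}\inf_{y\in X_{tj}(x)}\big[f_{tj}(y,x)+\mathcal Q_{t+1}(y)\big],
$$

where

$$
X_{tj}(x)=\{y\in\mathcal X_t:\ A_{tj}y+B_{tj}x=b_{tj},\ \ g_{tij}(y,x)\le0,\ i=1,\dots,p\}.
$$

**Assumption (H1).** For all $t,i,j$:

1. $\mathcal X_t\subset\mathbb R^n$ is a nonempty polytope;
2. $f_{tj}$ and $g_{tij}$ are convex and finite on a neighborhood of $\mathcal X_t\times\mathcal X_{t-1}$;
3. $X_{tj}(x)\neq\emptyset$ for every $x\in\mathcal X_{t-1}$.

In [8], item 3 is required on a neighborhood of $\mathcal X_{t-1}$ for $t\ge2$. Under (H1), the function $\mathcal Q_t$ is bounded on $\mathcal X_{t-1}$ but need not be Lipschitz continuous.

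A *policy* $\pi$ assigns a decision to each node of the scenario tree. We write $\mathrm{cost}(\pi)$ for its expected total cost. The optimal value over feasible policies is $\mathcal Q_1(x_0)$.

### 2.2. Forward StoDCuP

We recall the method of [8], with errors $\varepsilon_k\ge0$. Exact StoDCuP has $\varepsilon_k=0$.

---

**Step 0. Initialization.** Take affine minorants $f^0_{tj}$, $g^0_{tij}$, and $\mathcal Q^0_t$ ($2\le t\le T$) of $f_{tj}$, $g_{tij}$, and $\mathcal Q_t$. Let $\mathcal Q^k_{T+1}\equiv0$ and $x_0^k=x_0$ for all $k$. Set $k=1$.

**Step 1. Forward pass.** Sample a scenario $(j_1,\dots,j_T)$. For $t=1,\dots,T$:

a) For each $j$, compute a feasible $\varepsilon_k$-optimal solution $x^k_{tj}$, at $x=x^k_{t-1}$, of the linear program

$$
\underline{\mathfrak Q}^{k-1}_{tj}(x)=\min_{y\in\mathcal X_t}\big\{f^{k-1}_{tj}(y,x)+\mathcal Q^{k-1}_{t+1}(y):\ A_{tj}y+B_{tj}x=b_{tj},\ g^{k-1}_{tij}(y,x)\le0\ \ \forall i\big\}.\tag{1}
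$$

b) For each $j$, let $f^k_{tj}$ be the maximum of $f^{k-1}_{tj}$ and a linearization of $f_{tj}$ at $(x^k_{tj},x^k_{t-1})$. Define $g^k_{tij}$ in the same way.

c) If $t\ge2$, compute for each $j$ a feasible $\varepsilon_k$-optimal dual solution of (1). Its dual objective value, as a function of $x$, is an affine minorant $\mathcal C^k_{tj}$ of $\underline{\mathfrak Q}^{k-1}_{tj}$ on $\mathbb R^n$. Set $\mathcal C_t^k=\sum_jp_{tj}\mathcal C^k_{tj}$ and $\mathcal Q^k_t=\max(\mathcal Q^{k-1}_t,\mathcal C^k_t)$.

d) Set $x^k_t=x^k_{tj_t}$.

**Step 2.** Increase $k$ by one and go to Step 1.

---

We call $f^k_{tj}$, $g^k_{tij}$, and $\mathcal Q^k_t$ the *models*. By induction on $k$, they minorize the corresponding functions on their polytopes. In particular, (1) is feasible and bounded, so every step is well defined. The numbers $\mathrm{LB}^k=\underline{\mathfrak Q}^{k-1}_{11}(x_0)$ are nondecreasing lower bounds on $\mathcal Q_1(x_0)$.

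Steps a) and c) give

$$
\mathrm{LB}^k\ge f^{k-1}_{11}(x_1^k,x_0)+\mathcal Q_2^{k-1}(x_1^k)-\varepsilon_k,\tag{2}
$$

$$
\mathcal Q^k_t(x^k_{t-1})\ge\sum_jp_{tj}\big[f^{k-1}_{tj}(x^k_{tj},x^k_{t-1})+\mathcal Q^{k-1}_{t+1}(x^k_{tj})\big]-2\varepsilon_k\qquad(t\ge2).\tag{3}
$$

Applying Step a) at every node of the tree defines a policy $\pi^k$, of which iteration $k$ computes a part. Let $\mathcal A_k$ be the $\sigma$-field generated by the first $k-1$ iterations and by $\pi^1,\dots,\pi^k$.

**Assumption (H2).** The scenario of iteration $k$ has the law of the noise and is independent of $\mathcal A_k$.

This holds for independent samples and a deterministic solver.

### 2.3. Convergence analysis

The following lemma replaces the usual bound on the slopes.

**Lemma 2.1.** *Under (H1), each sequence of models converges uniformly on its polytope to a continuous function.*

*Proof.* The sequence is nondecreasing and bounded. Its limit is a supremum of affine functions, so it is convex and lower semicontinuous. A finite convex function on a polytope is upper semicontinuous [4]. The limit is therefore continuous, and Dini's theorem applies. $\square$

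**Theorem 2.2.** *Let (H1) and (H2) hold, and let $\varepsilon_k\to0$. Almost surely, $\mathrm{LB}^k\to\mathcal Q_1(x_0)$ and every accumulation point of $(\pi^k)$ is an optimal policy.*

*Proof.* Fix a scenario $\omega$ and an open ball $U$ in the space of policies, with rational center and radius. Given $\mathcal A_k$, the event that $\pi^k\in U$ and $\omega$ is sampled at iteration $k$ has probability $\mathbb P(\omega)\mathbf 1_{\{\pi^k\in U\}}$. By the conditional Borel–Cantelli lemma, almost surely this event occurs infinitely often if $\pi^k\in U$ infinitely often.

There are countably many pairs $(\omega,U)$. Hence, almost surely, for every accumulation point $\bar\pi=(\bar x_m)$ and every node $m$, we have $\pi^k\to\bar\pi$ along a subsequence of iterations whose scenarios pass through $m$.

Fix such a $\bar\pi$, a node $m$ of stage $t-1$, and such a subsequence. Let $m(j)$ be the child of $m$ with realization $j$, and put $z_j=(\bar x_{m(j)},\bar x_m)$. Denote the limits in Lemma 2.1 by a superscript $\infty$.

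At $(x^k_{tj},x^k_{t-1})$ we have $f^k_{tj}=f_{tj}$, $g^k_{tij}=g_{tij}$, and $g^{k-1}_{tij}\le0$. Uniform convergence yields

$$
f^\infty_{tj}(z_j)=f_{tj}(z_j),\qquad g_{tij}(z_j)=g^\infty_{tij}(z_j)\le0 .
$$

The linear constraints also pass to the limit, so $\bar\pi$ is feasible. For $t\ge2$, the limit of (3) is

$$
\mathcal Q_t^\infty(\bar x_m)\ge\sum_jp_{tj}\big[f_{tj}(z_j)+\mathcal Q^\infty_{t+1}(\bar x_{m(j)})\big].
$$

Weight these inequalities by the probabilities of the nodes, and add them to the limit of (2). The result is

$$
\lim_k\mathrm{LB}^k\ge\mathrm{cost}(\bar\pi)\ge\mathcal Q_1(x_0)\ge\lim_k\mathrm{LB}^k .
$$

Accumulation points exist by compactness, so both claims follow. $\square$

### 2.4. Nonpolyhedral state sets

The deterministic method DCuP of [8] allows arbitrary compact convex sets $\mathcal X_t$, which are kept unchanged in (1). Theorem 2.2 does not extend to any nonpolyhedral one.

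**Theorem 2.3.** *Let $\mathcal X\subset\mathbb R^n$ be compact and convex, but not a polytope. There is a deterministic two-stage problem with $\mathcal X_1=\mathcal X$ and $\mathcal X_2$ a segment, satisfying items 2 and 3 of (H1), with the following property. For suitable initial models, every exact run has $\mathrm{LB}^k\to0$, although the optimal value is at least $1/2$.*

*Proof.* A compact convex set whose two-dimensional projections are all polygons is a polytope [10]. So some planar projection $K$ of $\mathcal X$ has infinitely many extreme points. They accumulate, from one side, at a boundary point of $K$.

Take affine coordinates $(u,v)$ centered at this point, such that the tangent half-line on that side is the positive $u$-axis and $K\subset\{v\ge0\}$. Let $\varphi(u)=\min\{v:(u,v)\in K\}$. After scaling, this convex function is finite on $[0,2]$, positive on $(0,2]$, and satisfies $\varphi(0)=\varphi'(0+)=0$.

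Put $u_0=1$. Given $u_k>0$, choose $s_k\in\partial\varphi(u_k)$ and define

$$
L_k(u,v)=v-\varphi(u_k)-s_k(u-u_k),\qquad E_k(u)=L_k(u,\varphi(u)),\qquad d_k=E_k(0).
$$

Then $L_k\ge0$ on $K$, and $d_k>0$ because $\varphi$ is not linear on $[0,u_k]$. On this interval $E_k$ is convex and nonincreasing, and it vanishes at $u_k$. We can therefore choose $u_{k+1}\in(0,u_k/2]$ with $E_k(u_{k+1})=d_k/2$.

We have

$$
E_k(u)-E_k(u_{k+1})=(s_k-s_{k+1})(u_{k+1}-u)+E_{k+1}(u).
$$

At $u=u_{k+2}$, each term on the right is at least half its value at $u=0$. Hence $E_k(u_{k+2})\ge3d_k/4$. With $z_k=(u_k,\varphi(u_k))$, the affine functions $c_k=4-6L_{k-1}/d_{k-1}$, $k\ge1$, thus satisfy

$$
c_k\le4\text{ on }K,\qquad c_k(z_{k-1})=4,\qquad c_k(z_k)=1,\qquad c_k(z_j)\le-\tfrac12\quad(j>k).\tag{4}
$$

Choose $a>s_0$. Choose $\eta_k>0$ such that $\eta_{k+1}\le\eta_k/4$ and the coefficients of $\eta_kc_k$ are bounded. The first stage has cost $v-au$. The second stage has variable $y\in[0,4]$ and cost $y$. The constraint functions of the two stages are

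$$
g_1=\sup_{k\ge1}\eta_k(u-u_k),\qquad g_2=\max\Big\{\tfrac12-y,\ \sup_{k\ge1}\eta_k\big(c_k(u,v)-y\big)\Big\}.
$$

Both are convex and Lipschitz continuous. The first stage is feasible at $(u,v)=(0,0)$, and $y=4$ is always feasible. Feasibility forces $u\le0$, $v\ge0$, and $y\ge1/2$, so the optimal value is at least $1/2$.

Initialize with the exact costs, $\mathcal Q_2^0=0$, and the first term of each supremum. Suppose that iteration $k$ begins with the first $k$ terms of each supremum and the cuts $c_1,\dots,c_{k-1}$.

The unique minimizer of $v-au$ on $K\cap\{u\le u_k\}$ is $z_k$. By (4), the nonnegative model $\mathcal Q_2^{k-1}$ vanishes there. So the trial point projects to $z_k$. Near $z_k$ the second-stage linear program has value $c_k$, so it returns $y=1$ and the cut $c_k$.

By (4) and the choice of $\eta$, each of $g_1,g_2$ coincides near the computed point with term $k+1$ of its supremum. This completes the induction, and $\mathrm{LB}^k=\varphi(u_k)-au_k\to0$. $\square$

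## 3. An upper bound on the number of iterations

From now on $\varepsilon_k=0$. Since $\pi^k$ may be infeasible, we measure its quality by

$$
G_k=\big(\mathrm{cost}(\pi^k)-\mathrm{LB}^k\big)^++\mathbb E\Big[\sum_{t,i}g_{tij_t}(x^k_t,x^k_{t-1})^+\,\Big|\,\mathcal A_k\Big].
$$

If $G_k\le\varepsilon$, then $\pi^k$ costs at most $\mathcal Q_1(x_0)+\varepsilon$ and has expected constraint violation at most $\varepsilon$.

Let $\mathfrak F_2\subset\mathfrak F_3\subset\cdots$ be the classes of the fast-growing hierarchy [3, Section 5.2]. They are closed under composition, $\mathfrak F_2$ consists of the elementary functions, and their union consists of the primitive recursive functions. For $i\ge3$, the function $\mathrm{Ack}_i$ belongs to $\mathfrak F_i$ and eventually exceeds every function in $\mathfrak F_{i-1}$.

A sequence $a^0,a^1,\dots$ in $\mathbb N^d$ is *bad* if there are no $r<r'$ with $a^r\le a^{r'}$ componentwise.

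**Lemma 3.1** ([3, Theorem 3.2 and Proposition 5.2]). *Fix $d\ge1$ and an increasing elementary function $\chi$ with $\chi(r)\ge\max(1,r)$. The length of bad sequences in $\mathbb N^d$ with $\|a^r\|_\infty<\chi(N+r)$ for all $r$ is bounded by a function of $N$ in $\mathfrak F_{d+1}$.*

Given $\varepsilon,\alpha\in(0,1)$, let $N$ be an integer that bounds all of the following:

- $1/\varepsilon$, $\ln(1/\alpha)$, and the number of models;
- the number of simplices in a fixed triangulation of each $\mathcal X_t$ and each $\mathcal X_t\times\mathcal X_{t-1}$;
- the absolute values on these polytopes of the $\mathcal Q_t$, of the initial models, and of all linearizations of $f_{tj}$ and $g_{tij}$ at points of the polytopes.

No Lipschitz constant of $\mathcal Q_t$ enters this definition.

**Theorem 3.2.** *For every $n$ and every increasing elementary function $\psi$, there is $\Phi\in\mathfrak F_{n+3}$ with the following property. Let (H1) and (H2) hold, and suppose that $|\mathcal C^k_t|\le2^{\psi(N+k)}$ on $\mathcal X_{t-1}$ for all $t,k$. Then, with probability at least $1-\alpha$, we have $G_k\le\varepsilon$ for some $k\le\Phi(N)$.*

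*Proof.* Iteration $k$ adds to each model an affine function computed at some point $z$. Call the resulting increase of the model at $z$ its *increment*. Let $S_k\in[0,2N^2]$ be the sum of all increments.

At the computed points, $f_{tj}-f^{k-1}_{tj}$ and $g_{tij}^+$ are at most the corresponding increments. The left side of (3) equals $\mathcal Q_t^{k-1}(x^k_{t-1})$ plus an increment. Taking conditional expectations in (2) and (3) and summing over $t$ therefore gives

$$
G_k\le\mathbb E[S_k\mid\mathcal A_k].
$$

Since $e^{-s}\le1-s/2$ on $[0,1]$, the process $\exp\big(\sum_{k\le K}(G_k/2-S_k)/(2N^2)\big)$ is a nonnegative supermartingale. By the maximal inequality, with probability at least $1-\alpha$,

$$
\sum_{k\le K}S_k\ge\tfrac12\sum_{k\le K}G_k-2N^3\qquad\text{for all }K.
$$

We work on this event. Call an iteration *productive* if one of its increments exceeds $\delta=1/(4N^2)$. Let $P(K)$ count the productive iterations up to $K$. If $G_1,\dots,G_K>\varepsilon$, then $2N^2P(K)+K/(4N)\ge K/(2N)-2N^3$, that is,

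$$
K\le8N^3\,(P(K)+N).\tag{5}
$$

For each productive iteration, select a model with increment above $\delta$. Let $\ell$ be its new affine function, computed at $z$. Select a simplex of the triangulation containing $z$, with vertices $v_i$. Put

$$
\eta=\frac{\delta}{3N},\qquad\gamma_i=2N-\ell(v_i)\ge1,\qquad a_i=\lfloor\log_{1+\eta}\gamma_i\rfloor .
$$

Suppose that an earlier productive iteration selected the same model and simplex, with a function $\ell'$ and numbers $a_i'\le a_i$ for all $i$. Then $2N-\ell'\le(1+\eta)(2N-\ell)$ at the vertices, and hence at $z$. As $\ell(z)\ge-N$, this gives $\ell(z)-\ell'(z)\le3N\eta=\delta$, which contradicts the choice of the model.

If $\ell$ is a linearization, then all $\gamma_i\le3N$. In this case, let the *color* of the iteration record the model, the simplex, and all $a_i$. If $\ell$ is a cut, the simplex has at most $n+1$ vertices, and some $\gamma_i\le3N$ because $\ell(z)\ge-N$. In this case, let the color record the model, the simplex, and one such pair $(i,a_i)$.

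For fixed $n$, the number $H$ of colors is bounded by a polynomial in $N$. Number the colors $h=1,\dots,H$. Label each productive iteration by $(h,H-h)$, followed by the unrecorded $a_i$ and padded with zeros. By the preceding argument, the labels form a bad sequence in $\mathbb N^{n+2}$.

Before the first iteration with $G_k\le\varepsilon$, inequality (5) shows that the $r$th label is produced at an iteration $k\le8N^3(r+N)$. Its entries are thus bounded by an elementary function of $N+r$ that depends only on $n$ and $\psi$. Lemma 3.1 bounds the number of these labels, and (5) then bounds the number of iterations. $\square$

## 4. An Ackermannian lower bound

### 4.1. The instance

In this section $x$ and $y$ are the decisions of the first and second stage, and subscripts denote coordinates. Fix integers $n\ge3$ and $\nu\ge1$, and put $\kappa=1/(8n^2)$. Define

$$
R_{q,i}=\kappa^{2q^2+n-i}\quad(q\ge n,\ 1\le i\le n),\qquad I_q=\tfrac14\kappa^{2q^2-2q+1}\quad(q\ge n+1).
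$$

We call $q$ the *index* of $R_{q,i}$. Since

$$
R_{q,n}/I_q=4\kappa^{2q-1},\qquad I_q/R_{q-1,1}=\tfrac14\kappa^{2q-n},\tag{6}
$$

these numbers form a chain

$$
\cdots<R_{q,1}<\cdots<R_{q,n}<I_q<R_{q-1,1}<\cdots<R_{n,n}=:\rho,\tag{7}
$$

in which each term is at most $\kappa$ times the next.

For $m\ge2n+1$, *piece* $m$ of coordinate $i$ is the affine function

$$
h_{i,m}(s)=\kappa^m+s/\tau_{i,m},\qquad\text{where }\tau_{i,2q+1}=R_{q,i}\text{ and }\tau_{i,2q}=I_q .
$$

Coordinate $n$ has only the pieces with odd $m$. The problem is

$$
\begin{aligned}
\min\ \ &\textstyle\sum_i x_i-\sum_iy_i\\
\text{s.t.}\ \ &x\in\mathcal X_1=\{1\ge x_1\ge\dots\ge x_n\ge0\},\qquad y\in\mathcal X_2=[0,\tfrac1{2n}]^n,\\
&y_i\le h_{i,m}(x_i)\quad\text{for all pieces.}
\end{aligned}\tag{8}
$$

The last line is given to StoDCuP through the $2n-1$ constraint functions

$$
\Big(\sup_{m\text{ odd}}\big[\tau_{i,m}(y_i-\kappa^m)-x_i\big]\Big)^+\ \ (i\le n),\qquad\Big(\sup_{m\text{ even}}\big[\tau_{i,m}(y_i-\kappa^m)-x_i\big]\Big)^+\ \ (i<n).\tag{9}
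$$

These are convex and $\sqrt2$-Lipschitz on the whole space. The decision $y=0$ is feasible for every $x\in\mathcal X_1$, so (H1) holds. The point $x=\rho\mathbf e$, $y=\mathbf e/(2n)$ is feasible, and therefore

$$
-\tfrac12\le\mathcal Q_1(x_0)\le-\tfrac12+n\rho\le-\tfrac38 .\tag{10}
$$

We say that the second-stage linear program has *depths* $D_1,\dots,D_n$ if it contains exactly the pieces $m\le2D_i$ for $i<n$, and the pieces $m\le2D_n+1$ for $i=n$. These pieces are called *known*.

We start with all depths equal to $n+2\nu+4$. Formally, the corresponding pieces are also listed as affine constraints, which are their own initial models. The functions (9) have initial model $0$, the costs are their own initial models, and $\mathcal Q_2^0=-1$.

The mechanism is as follows. Each cut pushes one coordinate of $x$ up the chain (7). When coordinate $i$ advances, earlier cuts become slack and the later coordinates fall back to zero. There StoDCuP learns steeper pieces, which makes their next climb longer.

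### 4.2. The first-stage subproblem

A cut is *regular*, with *owner* $o$ and *index* $q$, if it has the form $-b-\sum_ix_i/\tau_i$ with $0\le b\le1/4$ and

$$
\tau_i\in\{I_r:r\le q\}\quad(i<o),\qquad\tau_i=R_{q,i}\quad(i\ge o).
$$

Its *level* is $\tau_o=R_{q,o}$. By (7), we have $\tau_o\le\kappa\tau_i$ for all $i\ne o$.

Given a finite list of regular cuts, define $\sigma_1,\dots,\sigma_n$ recursively. A cut is *live at $j$* if its owner is at least $j$ and $\tau_i>\sigma_i$ for all $i<j$. Let $\sigma_j$ be the largest level of a cut live at $j$, or $0$ if there is none. Let $q_j$ be the index of $\sigma_j$, with $q_j=\infty$ if $\sigma_j=0$.

Then $\sigma_1\ge\dots\ge\sigma_n$ and $q_1\le\dots\le q_n$. If $\sigma_j=R_{q,o}$, a cut attaining this level remains live up to its owner $o\ge j$. Consequently

$$
\sigma_j=\dots=\sigma_o,\qquad\text{and }\sigma_{o+1}<\sigma_o\text{ if }o<n.\tag{11}
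$$

**Lemma 4.1.** *If all cuts computed before iteration $k$ are regular, then $\mathrm{LB}^k\le-1+n\rho$, and every optimal solution of the first-stage subproblem satisfies*

$$
\sigma_i/2\le x_i\le2n\sigma_i\qquad(i=1,\dots,n).\tag{12}
$$

*Proof.* All cuts are at most $-1$ at $\rho\mathbf e$. This gives the bound on $\mathrm{LB}^k$, and shows that an optimal $x$ has $\sum_ix_i\le n\rho$.

Adding $s\rho\mathbf e$ to $x$, for small $s>0$, lowers every cut by at least $s$ and costs only $ns\rho<s$. Hence $\mathcal Q_2^{k-1}(x)=-1$. It follows that $x$ minimizes $\sum_ix_i$ over $\mathcal X_1$ subject to

$$
\sum_ix_i/\tau_i\ge1-b\qquad\text{for every cut.}\tag{13}
$$

We proceed by induction over the blocks of equal entries of $\sigma$. Let $j$ be the first coordinate of a block, and assume (12) for $i<j$. Define

$$
x'_i=x_i+n\kappa x_j\quad(i<j),\qquad x'_i=\sigma_j\quad(i\ge j).
$$

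This point is in $\mathcal X_1$, because $x_1'\le2n\rho\le1$ and, if $j>1$, $\sigma_j\le\kappa\sigma_{j-1}\le x_{j-1}$. We check that it satisfies (13) for a cut with owner $o$.

- If $o<j$, term $o$ gains $n\kappa x_j/\tau_o$. Each term $i\ge j$ loses at most $x_j/\tau_i\le\kappa x_j/\tau_o$.
- If the cut is live at $j$, then $x'_o/\tau_o=\sigma_j/\tau_o\ge1$.
- Otherwise $o\ge j$ and $\tau_i\le\sigma_i$ for some $i<j$. Here $\tau_i$ is an $I$-term of (7) and $\sigma_i$ is an $R$-term. So $\tau_i\le\kappa\sigma_i$, and $x_i'/\tau_i\ge1/(2\kappa)\ge1$.

Optimality of $x$ now gives $x_j\le\sum_{i\ge j}x_i\le n^2\kappa x_j+n\sigma_j$. Thus $x_i\le x_j\le2n\sigma_j$ for all $i\ge j$. This finishes the proof if $\sigma_j=0$.

If $\sigma_j>0$, take a cut live at $j$ with level $\sigma_j$. By (11), its owner $o$ is the last coordinate of the block. For $i<j$ we have $x_i\le2n\sigma_i\le2n\kappa\tau_i$. For $i\ge j$ with $i\ne o$ we have $x_i\le2n\sigma_j\le2n\kappa\tau_i$. By (13),

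$$
x_o/\sigma_j\ge\tfrac34-2n^2\kappa=\tfrac12 .
$$

Since $x_j\ge\dots\ge x_o$, the bounds (12) hold on the whole block. $\square$

### 4.3. The second-stage subproblem

The next lemma reduces an iteration to combinatorial rules.

**Lemma 4.2.** *Suppose that an iteration begins with depths $D_1\le\dots\le D_n$, and that all earlier cuts are regular with indices between $n+1$ and $D_n$. Whatever optimal solutions and subgradients are chosen, the new cut is regular and the following rules hold.*

- **(R1)** *If $\sigma_n=0$, its index is $D_n$ and its owner is $n$.*
- **(R2)** *If $\sigma_n>0$, its index is $q_n-1$. Its owner is the first $i$ with $\sigma_i=\sigma_n$ and $q_i\le D_i$.*
- **(R3)** *For $i$ smaller than the owner, $\tau_i=I_{\min(q_i,D_i)}$.*
- **(R4)** *The depth $D_i$ increases by one if $q_i>D_i$, and is otherwise unchanged. The depths remain ordered.*

*Proof.* The linear program sets $y_i$ to the minimum of $1/(2n)$ and the known pieces at $x_i$. We identify the minimizing piece from (6), (7), and (12).

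*Case (a): $\sigma_i=R_{q,o}$ with $o<n$ and $q\le D_i$.* Then $R_{q,i}/2\le x_i\le2n\kappa R_{q,n}$, and

$$
h_{i,2q}(x_i)\le(1+8n)\kappa^{2q}<\kappa^{2q-1}.
$$

Pieces $m<2q$ are at least $\kappa^{2q-1}$. Pieces $m>2q$ are at least $x_i/R_{q,i}\ge1/2$. So the known piece $2q$ is the unique minimum among all pieces.

*Case (b): $\sigma_i=R_{q,n}$ with $q\le D_i$.* Then $R_{q,n}/2\le x_i\le2nR_{q,n}$. As $R_{q-1,i}\ge I_q/\kappa$,

$$
h_{i,2q-1}(x_i)\le(1+8n\kappa)\kappa^{2q-1}<2\kappa^{2q-1}.
$$

Pieces $m<2q-1$ are at least $\kappa^{2q-2}$. Pieces $m\ge2q$ are at least $x_i/I_q\ge2\kappa^{2q-1}$. So the known piece $2q-1$ is the unique minimum among all pieces.

In cases (a) and (b), the bracket in (9) vanishes for the minimizing piece. The other brackets of coordinate $i$ are negative and tend to $-x_i<0$. Each new linearization for this coordinate is therefore a nonnegative multiple of a known constraint, and $D_i$ does not change.

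*Case (c): $i<n$ and $q_i>D:=D_i$.* Now $x_i\le2nR_{D+1,n}$, so $x_i/\tau_{i,m}\le8n\kappa^{2D+1}$ for all $m\le2D+2$. The unique minimum among the known pieces is piece $2D$, and $\kappa^{2D}\le y_i\le2\kappa^{2D}$.

For $m\in\{2D+1,2D+2\}$ we have $h_{i,m}(x_i)\le(1+8n)\kappa^{2D+1}<y_i$. So bracket $m$ in (9) is positive, while the brackets of the known pieces are nonpositive. For $m'>m$,

$$
\tau_{i,m'}(y_i-\kappa^{m'})\le\kappa\,\tau_{i,m}y_i<(1-\kappa)\tau_{i,m}y_i\le\tau_{i,m}(y_i-\kappa^m).\tag{14}
$$

Near the computed point, the two functions (9) of coordinate $i$ thus coincide with brackets $2D+1$ and $2D+2$. Exactly these two pieces become known.

*Case (d): $i=n$ and $q_n>D_n$.* Then $\sigma_n=0$, because no cut has index above $D_n$. So $x_n=0$, and the unique minimizing known piece is $2D_n+1$. By (14), exactly piece $2D_n+3$ becomes known.

In every case the minimizing known piece $m_i$ is unique and has value in $(0,2\kappa^{2n+1}]$. Near the trial point, the value function of the linear program is therefore the affine function $-\sum_ih_{i,m_i}(x_i)$. This function is the new cut, and $b=\sum_i\kappa^{m_i}\le1/4$.

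If $\sigma_n=0$, then by (11) all $i<n$ are in case (a) or (c). The cut is regular, with owner $n$ and index $D_n$.

If $\sigma_n>0$, let $o$ be the first coordinate in case (b). All later coordinates are also in case (b), by (11) and the ordering of the depths. A coordinate $i<o$ is either in case (a), with $q_i<q_n$, or in case (c), with $D_i<q_i\le q_n$. So the cut is regular, with owner $o$ and index $q_n-1$.

Finally, if $D_i=D_{i+1}$ and $q_i>D_i$, then $q_{i+1}>D_{i+1}$. Hence the depths remain ordered. $\square$

### 4.4. Counting the iterations

The *$1$-episode* starts at iteration $1$ and has *floor* $n$. For $j\ge2$, a *$j$-episode with floor $a$* starts at an iteration with $\sigma_{j-1}=R_{a,j-1}$ and $\sigma_j=0$. An episode ends with the first of its iterations that creates a cut whose index is at most the floor.

The *gap* of a $j$-episode is the initial value of $D_j$ minus the floor. Its *gain* is the total increase of $D_n$, which is at most its number of iterations.

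By induction, Lemmas 4.1 and 4.2 apply throughout the $1$-episode. This episode is finite by Lemma 4.1, (10), and Theorem 2.2. All episodes considered below lie inside it.

**Lemma 4.3.** *Consider a $j$-episode with floor $a$ that starts with $D_j=d>a$ and $D_n=E$.*

*(i) At its end, $D_j\ge(d+E)/2$.*

*(ii) If $j<n$, it contains successive disjoint $(j+1)$-episodes with floors $d-u$, for $u=1,\dots,d-a-1$. Their gaps $e_u$ and gains $w_u$ satisfy*

$$
e_u\ge2u,\qquad e_{u+2}\ge w_u/2\tag{15}
$$

*whenever the subscripts are in this range.*

*Proof.* We first show that, during the episode, $\sigma_1,\dots,\sigma_{j-1}$ do not change, and the cuts live at $j$ are exactly those created earlier in the episode.

This holds at the start. Suppose that it holds at some iteration. For $i<j$ we have $\sigma_i>\sigma_n$ by (11), so the new cut has owner at least $j$. By (R3), it has $\tau_i\ge I_{q_i}>\sigma_i$ for $i<j$. Unless the episode ends, its index exceeds $a$, so its level is below all these $\sigma_i$. It therefore leaves them unchanged and is live at $j$.

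It follows that $q_j$ is the smallest index created so far in the episode. The first index is $E$. By (R1) and (R2), the smallest index decreases by at most one per iteration.

(i) The episode has at least $E-a+1>E-d$ iterations. At the start of the $v$th one, $q_j\ge E-v+2$ and $D_j\le d+v-1$. By (R4), $D_j$ increases in each of the first $\lceil(E-d)/2\rceil$ iterations.

(ii) Let $a<q<d$, and consider the first iteration of the episode that creates a cut of index at most $q$. Since $D_n\ge d>q$, rule (R2) applies, so $q_n\le q+1$. We also have $q_n\ge q_j\ge q+1$. Thus

$$
\sigma_j=\dots=\sigma_n=R_{q+1,n}.
$$

As $q+1\le d\le D_j$, the new cut has owner $j$ and index $q$. At the next iteration, $\sigma_j=R_{q,j}$.

By (R3), every earlier cut of the episode with owner above $j$ has $\tau_j\le I_{q+1}<R_{q,j}$. Hence no cut is live at $j+1$, and $\sigma_{j+1}=0$. A $(j+1)$-episode with floor $q$ starts. It ends no later than the iteration in which the enclosing episode first creates a cut of index $q-1$. The subepisodes are therefore disjoint and contained in the enclosing episode.

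The depth $D_{j+1}$ is initially at least $d$. It increases in the first iteration of the enclosing episode and in the first iteration of each subepisode. Thus $e_u\ge(d+u)-(d-u)=2u$.

Finally, let $d'>d-u$ be the value of $D_{j+1}$ at the start of subepisode $u$. Subepisode $u+1$ starts with $D_{j+1}\ge d'$ and $D_n\ge d'+w_u$. By (i), it ends with $D_{j+1}\ge d'+w_u/2$. Hence $e_{u+2}\ge w_u/2$. $\square$

We can now prove the main result.

**Theorem 4.4.** *Let $n\ge3$ and $\nu\ge1$. In every run of exact StoDCuP on the instance of Section 4.1, the lower bound and the first-stage decision $x^k$ satisfy*

$$
\mathrm{LB}^k\le\mathcal Q_1(x_0)-\tfrac14,\qquad\sum_ix^k_i+\mathcal Q_2(x^k)\ge\mathcal Q_1(x_0)+\tfrac14,\qquad G_k\ge\tfrac12
$$

*for all $k\le\mathrm{Ack}_{n-2}(\nu)$. For $\nu=n$, the number of iterations needed to reach accuracy $1/4$ eventually exceeds every primitive recursive function of $n$.*

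*Proof.* During the $1$-episode, $\mathrm{LB}^k\le-1+n\rho<-3/4$, and

$$
\mathcal Q_2(x^k)\ge-\sum_iy_i^k\ge-2n\kappa^{2n+1}>-\tfrac18 .
$$

Together with (10), this gives the three inequalities, all strictly. It remains to bound the length of the $1$-episode. We prove by induction on $i=1,\dots,n-2$ that, for all integers $r\ge1$,

$$
\text{every }(n-1-i)\text{-episode with gap at least }2r+4\text{ has gain at least }4\,\mathrm{Ack}_i(r)+8.\tag{16}
$$

An $n$-episode has gain at least $1$, by (R4). By Lemma 4.3, an $(n-1)$-episode with gap $e\ge1$ has gain at least $e-1$. By (15), an $(n-2)$-episode with gap $e\ge2r+4$ then has gain at least

$$
\sum_{u=1}^{e-1}(2u-1)=(e-1)^2\ge8r+8 .
$$

This is (16) for $i=1$.

Assume (16) for some $i<n-2$, and take an $(n-2-i)$-episode with gap at least $2r+4$. It has at least $2r+3$ subepisodes. Put $r_0=1$ and $r_{s+1}=\mathrm{Ack}_i(r_s)$. By (15), we have $e_3\ge6=2r_0+4$. If $e_{2s+3}\ge2r_s+4$ and $s\le r-1$, the induction hypothesis and (15) give

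$$
w_{2s+3}\ge4r_{s+1}+8,\qquad e_{2s+5}\ge2r_{s+1}+4 .
$$

At $s=r-1$ we obtain $w_{2r+1}\ge4\,\mathrm{Ack}_{i+1}(r)+8$. This proves (16) for $i+1$.

The $1$-episode has gap $2\nu+4$. By (16) with $i=n-2$, it has more than $\mathrm{Ack}_{n-2}(\nu)$ iterations. $\square$

**Remark 4.5** (Comparison with the upper bound). The instance satisfies the growth condition of Theorem 3.2 with a polynomial $\psi$. Indeed, suppose that the linear program involves only pieces $m\le\bar m$. Then $y_i\ge\kappa^{\bar m}$, and by (14) the new linearizations involve only pieces $m\le\bar m+2$. At every iteration $k$, the logarithm of the largest slope of a cut is therefore $O((n+\nu+k)^2\log n)$.

For fixed $n$, $\varepsilon$, and $\alpha$, we can take $N=O(\nu)$. Theorems 3.2 and 4.4 thus place the worst-case complexity in dimension $n$ between levels $n-2$ and $n+3$ of the fast-growing hierarchy.

**Remark 4.6** (The neighborhood assumption). Delete from (9) all pieces that do not become known during the $1$-episode. The episode is unchanged, and $y=0$ is now feasible for all $x$ in a neighborhood of $\mathcal X_1$. Theorem 4.4 therefore also holds for instances that satisfy the assumptions of [8], although the neighborhood is extremely thin.

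## 5. Conclusion

Linearizing the constraints allows StoDCuP to converge under relatively complete recourse alone, and polytopes are exactly the compact convex state sets for which this is guaranteed. For such problems, a bound on the slopes of the cuts is not needed for convergence, but it matters for the running time. If the logarithms of the slopes are allowed to grow quadratically with the iteration count, the worst case is already Ackermannian in the dimension, with two stages and no randomness.

The lower bound assumes exact arithmetic, and the functions (9) have infinitely many affine pieces. We do not know whether a similar bound holds, in terms of the input size, for convex quadratic constraints with rational data.
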